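# Safe Auto-Tuning of MPC Tracking Weights on an Arbitrary Plant: Regularity and Minimax Complexity under Noisy References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe auto-tuners for Model Predictive Control (MPC) certify new cost weights using a Lipschitz constant or a kernel norm bound for the closed-loop performance. Neither is usually known. We derive the regularity of the performance function when the tuned weights multiply bounded squared tracking errors, the references carry fresh Gaussian noise, each MPC problem is solved globally, and the lap score is bounded. The plant is arbitrary. Performance is then Lipschitz in the logarithms of the weights, with an explicit constant $L$, even for nonconvex and mixed-integer MPC. It has a Lipschitz gradient if the untuned cost is a convex function of the tracked signals with bounded slope. It is analytic if the whole MPC problem is convex. Let $\alpha=1,2,\infty$ index these three cases. For a fixed number $d$ of weights and a fixed weight box, safe tuning from lap scores to accuracy $\epsilon$ takes $\tilde O(L^d\epsilon^{-2-d/\alpha})$ laps. We construct MPC instances that match this bound up to logarithms. Finally, the usual kernel assumption holds with an explicit kernel in the convex case. In the general case with two or more weights, no bounded kernel gives a norm bound valid for all plants.

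## I. Introduction

The cost weights of a Model Predictive Controller are often tuned on the real system, since the prediction model does not determine closed-loop performance. A poor choice of weights can waste an experiment or crash the vehicle. COAt-MPC [1] addresses this by keeping performance above a threshold throughout tuning, and it converges to the best safely reachable weights.

This guarantee is conditional. The performance function must have a known Lipschitz constant and a known norm bound in a reproducing kernel Hilbert space (RKHS), and both conditions are doubtful for MPC. The solution of a nonconvex problem can jump as a weight changes, feedback can amplify the jump, and a score that records crashes is itself discontinuous. Moreover, the constants appear to depend on the plant, which is the unknown that made experiments necessary.

We determine which of these conditions hold when the tuned weights multiply bounded squared tracking errors with Gaussian reference noise, and the MPC problem is solved globally. The contouring and lag weights tuned in [1] multiply such errors, but the noise is an additional assumption. Our results are as follows.

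1. **Regularity.** For every plant and every score in $[0,1]$, performance is Lipschitz with a constant computable before the first lap. Convexity of the untuned cost, with a slope bound, gives a second derivative bound over any feasible set. Convexity of the whole problem gives analyticity.
2. **Complexity.** We give a safe tuner that uses only these bounds. In each of the three cases, its worst-case dependence on the accuracy and on $L$ is optimal up to logarithms among tuners that observe only lap scores.
3. **The kernel assumption.** It holds in the convex case. In the general case it cannot hold uniformly over plants for any bounded kernel, already with two weights.

The proofs track the set of noise values for which a given plan is optimal. Up to translation, this set grows with the weights, and it is jointly convex in the noise and the weights. Neither property depends on the dynamics or the constraints.

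## II. Related works

SafeOpt [2], GoOSE [3], SageMPC [4] and COAt-MPC [1] take the regularity of the unknown function as an input; see [5] for a survey of their use in control. Fiedler et al. [6] explain why an RKHS norm bound is hard to obtain from engineering knowledge, and they base safety on an assumed Lipschitz constant instead. Tokmak et al. [7] estimate the norm from data. Marco et al. [8] design kernels from the structure of linear-quadratic control. Papini et al. [9] obtain plant-independent smoothness for policies whose log-densities have controlled derivatives in the parameters. The solution of a nonconvex MPC problem need not have such a density.

Adding a random linear term to an objective is known as objective perturbation. Our convex case adapts the change of variables used for it in differential privacy [10], [11]. For nonconvex problems, Neel et al. [12] shift the noise in the direction of the winning point. Lemma 1 uses a related shift, but their bound deteriorates as feasible points approach each other, and ours does not. The underlying monotonicity is familiar from the method of sliding paraboloids [13]. Suggala and Netrapalli [14] bound the mean distance between perturbed minimizers, which does not control a discontinuous plant. Berthet et al. [15] prove smoothness in the linear coefficient that receives the noise. Tracking weights also change the quadratic coefficient, which receives none.

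Our tuner combines the width-based sampling rule of [1], [4] with local polynomial models [16] and the determinant argument of [17]. The lower bounds end with the standard hidden-bump argument [18]. The new step there is to realize the bumps as MPC performance functions. Obstructions to embedding Hölder spaces in an RKHS appear in [19]. To our knowledge, no earlier work gives plant-independent regularity in the weights of a nonconvex MPC, or minimax rates for safely tuning them.

## III. Problem statement

A lap has $T$ control steps. At step $k$, let $y\in\mathbb R^p$ stack the tracked signals over the prediction horizon. The MPC computes a global minimizer $y_k$ of

$$
\min_{y\in Y_k}\ \tfrac12\|y-r_k\|_\Theta^2+h_k(y),\tag{1}
$$

where $\|y\|_\Theta^2=y^\top\Theta y$. The matrix $\Theta$ is diagonal, and each diagonal entry is one of the tuned weights $\theta_1,\dots,\theta_d>0$. The set $Y_k$ contains the signals attainable under the prediction model and the constraints. The function $h_k(y)$ is the least untuned cost of an input sequence producing $y$. We take $Y_k$ nonempty and compact, and $h_k$ finite and lower semicontinuous on $Y_k$.

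Both $Y_k$ and $h_k$ are functions of the history $H_k$ of the lap. A *plant* consists of a law for $H_1$, a conditional law for $H_{k+1}$ given $(H_k,y_k)$, and a score $F(H_{T+1})\in[0,1]$. These are arbitrary Borel objects that do not depend on $\theta$. Thus the weights act only through the plans $y_k$, and ties between input sequences producing the same plan are broken using only $(H_k,y_k)$. The performance function is $q=\mathbb E_\theta[F]$.

**Assumption 1 (Noisy references).** We have $r_k=\bar r_k+sZ_k$, where $\bar r_k$ is a function of $H_k$ and $s>0$ is known. The vector $Z_k\sim\mathcal N(0,I_p)$ is independent of the past and affects the future only through $y_k$. For a known $\Delta$, every $y\in Y_k$ satisfies $\|y-\bar r_k\|_\infty\le\Delta$.

Some noise is necessary. Take $r=0$, $Y=\{0,1\}$, $h(0)=a$ and $h(1)=0$. The plan switches at $\theta=2a$, and $q$ can jump there from $1$ to $0$.

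We work with $z=\log\theta$ in a closed cube $D\subset\mathbb R^d$ of side $R$, and write $q(z)$ or $q(\theta)$ as convenient. Define

$$
\Lambda=p\,(1+\Delta/s),\qquad L=T\Lambda .
$$

We distinguish three classes of controllers satisfying Assumption 1.

- $\mathcal M_1$: no further condition.
- $\mathcal M_2$: each $h_k$ is the restriction of a convex function on $\mathbb R^p$. At every $y\in Y_k$, this function has a subgradient $g$ with $\|\Theta^{-1}g\|_\infty\le\Delta$ throughout $D$. The sets $Y_k$ may be nonconvex.
- $\mathcal M_\infty$: each $Y_k$ and each $h_k$ is convex.

For example, a nonlinear MPC whose cost consists only of tuned tracking terms belongs to $\mathcal M_2$.

**Assumption 2 (Seed).** A threshold $\tau$ and a nonempty closed set $S_0\subseteq D$ with $q\ge\tau$ on $S_0$ are known.

**Tuning objective.** A tuner selects weights sequentially, observes the score of an independent lap at each, and returns $\hat z$. A run is *safe* if $q\ge\tau$ at all evaluated weights and at $\hat z$. Let $\mathcal R_\epsilon$ be the union of $S_0$ and those connected components of $\{q\ge\tau+\epsilon\}$ that meet $S_0$. We seek a safe run with

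$$
q(\hat z)\ge\sup_{\mathcal R_\epsilon}q-\epsilon .\tag{2}
$$

The set $\mathcal R_\epsilon$ contains the Lipschitz-reachable set of [1] on any grid, for any norm. Indeed, each reachability step there certifies $q\ge\tau+\epsilon$ along a whole segment.

## IV. Background

We first describe the law of a single MPC solution, and then recall two facts from analysis.

### A. Perturbed minimizers

Fix a history, drop the index $k$, and translate $y$ so that $\bar r=0$. Then $\|y\|_\infty\le\Delta$ on $Y$, and (1) is equivalent to

$$
y_\theta(c)=\arg\min_{y\in Y}\ \tfrac12\|y\|_\Theta^2+h(y)-\langle c,y\rangle,\qquad c=s\Theta Z.\tag{3}
$$

The optimal value is concave in $c$. The minimizer is unique wherever this value is differentiable, hence almost everywhere. Let $f_\theta$ be the density of $c$, and let $\Pi_\theta u$ be the image of the signed measure $u(c)\,dc$ under $y_\theta$. The plan has law $P_\theta=\Pi_\theta f_\theta$. For a signed measure, $\|\mu\|$ denotes the total mass of $|\mu|$.

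**Reduction to finite sets.** Choose a sequence in $Y$ whose graph under $h$ is dense in the graph of $h$, and restrict (3) to its first $n$ points. The optimal values converge. By lower semicontinuity, the minimizers converge for almost every $c$, so the laws converge weakly. The norm $\|\cdot\|$ is lower semicontinuous under weak convergence. A bound on a fixed linear combination of the laws $P_\theta$ therefore only needs to be proved for finite $Y$, uniformly in $Y$.

### B. Log-concavity and second differences

*Prékopa's theorem* [20] states that if $u(c,t)\ge0$ is jointly log-concave, then $\int u(c,t)\,dc$ is log-concave in $t$.

*Schwarz's theorem* [21, Ch. I] concerns a continuous function $g$ on an interval. Suppose that at every interior point $x$,

$$
\limsup_{t\to0}\ t^{-2}\,|g(x+t)+g(x-t)-2g(x)|\le K .
$$

Then $g+Kx^2/2$ is convex and $g-Kx^2/2$ is concave.

## V. CerTune

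This section presents the tuner. Its guarantees are stated in Section VI.

**Intuition.** On a small cell, $q$ is within $\eta$ of a Taylor polynomial. The tuner fits that polynomial and evaluates a certified point only while the fit there is uncertain. Each such evaluation doubles a determinant, so few are needed per cell.

**Local models.** Given $\eta\in(0,1)$, choose a radius $\varsigma$ and a degree $J$ as follows.

| Class | Radius $\varsigma$ | Degree $J$ |
|---|---|---|
| $\mathcal M_1$ | $\eta/L$ | $0$ |
| $\mathcal M_2$ | $\sqrt{\eta/10}\,/L$ | $1$ |
| $\mathcal M_\infty$ | $1/(22L)$ | $\lceil\log_2(2/\eta)\rceil$ |

Divide $D$ into $M=\lceil R/(2\varsigma)\rceil^d$ congruent closed cubes $\mathcal C$ with centers $z_{\mathcal C}$. Let $\psi_{\mathcal C}(z)\in\mathbb R^m$ list the monomials of total degree at most $J$ in $(z-z_{\mathcal C})/\varsigma$. Let $\bar n$ be the largest integer $n$ with $2^n\le(1+4n/\eta^2)^m$. We take $\eta$ to be the largest power of $1/2$ such that $4\eta(1+\sqrt{\bar n})\le\epsilon$.

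Each cell stores its own points $z_i$ and average scores $\hat q_i$. Omitting the cell index, define

$$
V=\tfrac{\eta^2}{4}I+\sum_i\psi(z_i)\psi(z_i)^\top,\qquad \sigma(z)=\|\psi(z)\|_{V^{-1}},
$$

$$
l(z)=\psi(z)^\top V^{-1}\sum_i\psi(z_i)\hat q_i-\eta-\eta(1+2\sqrt{\bar n})\,\sigma(z).
$$

The pessimistic set is $S=S_0\cup\bigcup_{\mathcal C}\{z\in\mathcal C:l_{\mathcal C}(z)\ge\tau\}$.

**Algorithm 1 (CerTune).**

1. Set $n_0=\lceil\log(2M\bar n/\delta)/(2\eta^2)\rceil$.
2. While there is a cell $\mathcal C$ and a point $z\in S\cap\mathcal C$ with $\sigma_{\mathcal C}(z)\ge1$, run $n_0$ laps at $z$, store the average in $\mathcal C$, and update $S$.
3. Return a maximizer of $l_{\mathcal C}(z)$ over all cells $\mathcal C$ and all $z\in S\cap\mathcal C$.

Any admissible pair may be chosen in Step 2, for instance the one nearest an optimistic goal, as in [1].

## VI. Theoretical analysis

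We begin with the regularity of the performance function. All proofs are in the Appendix.

**Theorem 1 (Regularity).** *Under Assumption 1, the following hold for every plant.*

*(i) In $\mathcal M_1$, $\ |q(z')-q(z)|\le L\|z'-z\|_\infty$. If $s\le\Delta$ and the weights range over $[1,2]^d$, no constant below $L/6$ is valid for all controllers and plants.*

*(ii) In $\mathcal M_2$, $q$ has a Lipschitz gradient in the interior of $D$. For $z$ in the interior and $z'\in D$,*

$$
|q(z')-q(z)-\nabla q(z)^\top(z'-z)|\le10L^2\|z'-z\|_\infty^2 .
$$

*(iii) In $\mathcal M_\infty$, $q$ extends holomorphically to $\{z\in\mathbb C^d:\|\mathrm{Im}\,z\|_\infty<1/(11L)\}$, where $|q|\le2$.*

The constants do not involve the number of constraints, the separation between local minima, or any stability margin. They are all that CerTune needs.

**Theorem 2 (Safe tuning).** *Let Assumptions 1 and 2 hold, let the controller be in $\mathcal M_\alpha$, and let $\epsilon,\delta\in(0,1/2)$. For every plant, with probability at least $1-\delta$, CerTune is safe and satisfies (2). It always stops within*

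$$
C\,(1+RL)^d\,\epsilon^{-2-d/\alpha}\,\log^{C}\!\frac{2+RL}{\epsilon\delta}
$$

*laps, where $C$ depends only on $d$ and $d/\infty=0$.*

**Theorem 3 (Matching lower bounds).** *For each $d$ there is $c_0>0$ with the following property. Let $\alpha\in\{1,2,\infty\}$ and $s,\epsilon\in(0,c_0]$. There is a controller in $\mathcal M_\alpha$ with $T=1$, $p=2d$, $\Delta=10$ and weights in $[1,2]^d$ such that, for $\tau=0$, any tuner that observes only scores and achieves (2) within $N$ laps with probability at least $1/2$ on every plant has*

$$
N\ge c_0\,L^d\,\epsilon^{-2-d/\alpha}.
$$

*This holds even if the tuner knows the controller.*

Since $L$ is of order $1/s$ in these instances, the exponents of both $L$ and $\epsilon$ in Theorem 2 are optimal. The construction also shows that $q$ need not be $C^1$ in $\mathcal M_1$, or $C^2$ in $\mathcal M_2$. Such functions lie outside the RKHS of the Matérn-$5/2$ kernel used in [1]. The next theorem shows that in $\mathcal M_1$ a different kernel does not help.

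**Theorem 4 (The kernel assumption).**

*(i) In $\mathcal M_\infty$, every plant satisfies $\|q\|_\kappa\le2$ for*

$$
\kappa(z,z')=\prod_{i=1}^d\Big(1-\tanh\tfrac{11\pi Lz_i}{4}\,\tanh\tfrac{11\pi Lz_i'}{4}\Big)^{-1}.
$$

*(ii) Let $d\ge2$. There is a controller in $\mathcal M_1$, with $T=1$, $p=d$, $\Delta=2$, $s=1$ and weights in $[1,2]^d$, for which no bounded kernel $\kappa$ and no $B<\infty$ satisfy $\|q\|_\kappa\le B$ for all plants.*

Convexity also determines whether the restriction to $\mathcal R_\epsilon$ in (2) can be removed.

**Proposition 5 (Beyond the reachable set).**

*(i) In $\mathcal M_\infty$, suppose a point with $q\ge\tau+\gamma$ is known, with $\gamma>0$ known. With an additional number of laps independent of $\epsilon$, a tuner can be safe and return $q(\hat z)\ge\max_Dq-\epsilon$ with probability at least $1-2\delta$.*

*(ii) For some controller in $\mathcal M_2\subset\mathcal M_1$, there are two plants with a common threshold and a common seed of positive margin such that the following holds. Any tuner that is safe with probability $1-\delta$ on the first misses the global optimum of the second by a fixed amount, with probability at least $1-\delta$.*

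## VII. Application to contouring control

In the contouring controller of [1], [22], the vector $y$ stacks the contour and lag errors, $d=2$, and $h$ collects the progress and input costs. Suppose the errors are bounded, the weights stay away from zero, and each predicted error is measured against an independent Gaussian offset.

With a global solver, the controller is in $\mathcal M_1$, and Theorem 2 gives $\tilde O(\epsilon^{-4})$ laps. Now suppose it solves one convex Gauss–Newton subproblem per step, with a compact feasible set, linearized at the previous solution. The linearization point is part of the history, so the controller is in $\mathcal M_\infty$. The bound becomes $\tilde O(\epsilon^{-2})$, and Proposition 5(i) applies.

The offsets may come from pointwise perception errors. A single localization error shared across the horizon does not satisfy Assumption 1. Offsets can also be injected, which leaves the feasible set unchanged. In that case $q$ is the performance of the perturbed controller.

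We report no experiments. The worst-case budgets far exceed the few dozen laps used in [1], because they cover every plant.

## VIII. Conclusions

For globally solved MPC with noisy references and bounded tracking errors, the regularity needed for safe tuning follows from the structure of the controller. It does not have to be assumed of the plant. Three levels of convexity give three levels of regularity, each with its own optimal tuning rate.

The guarantees concern expected scores and numbers of laps, and we do not bound computation. The lower bounds use one-step laps and vary $L$ through the noise level, so the optimal dependence on $T$ and $p$ remains open. They also do not cover tuners that use recorded trajectories.

## Appendix

### A. Auxiliary lemmas for the proof of Theorem 1

We use the one-step notation of Section IV-A. A vector indexed by weights is extended to $\mathbb R^p$ in the same way as $\theta$, and products of vectors are componentwise.

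For finite $Y$, expanding (3) shows that $y$ is optimal exactly when $c$ lies in $\Omega_y(\theta)=\Theta y+K_y(\theta)$, where

$$
K_y(\theta)=\{\xi:\langle\xi,y'-y\rangle\le\tfrac12\|y'-y\|_\Theta^2+h(y')-h(y)\ \ \forall y'\in Y\}.\tag{4}
$$

These regions partition $\mathbb R^p$ up to null sets.

**Lemma 1.** *For finite $Y$ and $u\in W^{1,1}(\mathbb R^p)$,*

$$
\|\Pi_{\theta'}u-\Pi_\theta u\|\le2\Delta\sum_{j=1}^p|\Theta'_{jj}-\Theta_{jj}|\,\|\partial_ju\|_1 .
$$

*Proof.* First let $u\ge0$ and $E=\Theta'-\Theta\ge0$. By (4), $\Omega_y(\theta')\supseteq\Omega_y(\theta)+Ey$. Hence

$$
\Pi_\theta u(y)-\Pi_{\theta'}u(y)\le\int_{\Omega_y(\theta)}|u(c)-u(c+Ey)|\,dc\le\Delta\sum_jE_{jj}\int_{\Omega_y(\theta)}|\partial_ju|+o(\|E\|).
$$

The remainder is uniform in $\theta$, because translations of $u$ are differentiable in $L^1$. The two measures have equal mass, so their distance is twice the sum of the positive parts. Sum over $y$, split the segment from $\theta$ to $\theta'$ into $n$ equal pieces, and let $n\to\infty$ to remove the remainder.

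For general $\theta'$, pass through the componentwise maximum of $\theta$ and $\theta'$. For signed $u$, use $\|\partial_ju^+\|_1+\|\partial_ju^-\|_1=\|\partial_ju\|_1$. ∎

For $\|v\|_\infty\le1$, put $U=\sum_jv_j(Z_j^2-1)$, so that $\mathbb EU^2\le2p$. The first two derivatives of $t\mapsto f_{\theta(1+tv)}$ at zero are

$$
\dot f=Uf_\theta,\qquad \ddot f=\Big(U^2+\sum_jv_j^2(1-3Z_j^2)\Big)f_\theta .
$$

Also $\nabla\log f_\theta=-\Theta^{-1}Z/s$. It follows that

$$
\|\partial_jf_\theta\|_1\le\frac1{s\Theta_{jj}},\quad\|\dot f\|_1\le\sqrt{2p},\quad\|\ddot f\|_1\le6p,\quad\|\partial_j\dot f\|_1\le\frac{2+\sqrt{2p}}{s\Theta_{jj}} .\tag{5}
$$

**Lemma 2.** *In $\mathcal M_1$, $\ \|P_{\theta e^v}-P_\theta\|\le2\Lambda\|v\|_\infty$.*

*Proof.* We may take $Y$ finite. For $\|v\|_\infty=1$ and $\theta'=\theta e^{tv}$, write

$$
P_{\theta'}-P_\theta=(\Pi_{\theta'}-\Pi_\theta)f_\theta+\Pi_{\theta'}(f_{\theta'}-f_\theta).
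$$

By Lemma 1 and (5), the norm is at most $(2p\Delta/s+\sqrt{2p})|t|+o(t)\le2\Lambda|t|+o(t)$. This holds at every base point, which gives the claim. ∎

**Lemma 3.** *In $\mathcal M_2$, if $\log\theta\pm v\in D$, then*

$$
\|P_{\theta e^v}+P_{\theta e^{-v}}-2P_\theta\|\le40\Lambda^2\|v\|_\infty^2 .
$$

*Proof.* Take $Y$ finite, $\|v\|_\infty=1$ and $t\downarrow0$. Let the subscripts $\pm$ and $0$ refer to $\theta(1\pm tv)$ and $\theta$. Then

$$
P_++P_--2P_0=(\Pi_++\Pi_--2\Pi_0)f_0+\Pi_+(f_++f_--2f_0)+(\Pi_+-\Pi_-)(f_0-f_-).\tag{6}
$$

By (5), the second term has norm at most $6\Lambda^2t^2+o(t^2)$. Since $(f_0-f_-)/t\to\dot f$ in $W^{1,1}$, Lemma 1 bounds the third term by

$$
4p(2+\sqrt{2p})(\Delta/s)\,t^2+o(t^2)\le14\Lambda^2t^2+o(t^2).
$$

For the first term, set $\pi_y(t)=(\Pi_{\theta(1+tv)}f_0)(y)$. The objective in (3) is affine in $(c,\theta)$. Hence $\{(c,t):c\in\Omega_y(\theta(1+tv))\}$ is convex, and $\pi_y$ is log-concave by Prékopa's theorem. Therefore

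$$
\pi_y(t)+\pi_y(-t)-2\pi_y(0)\le\Big(\sqrt{\pi_y(t)}-\sqrt{\pi_y(-t)}\Big)^2.\tag{7}
$$

Let $g$ be the subgradient at $y$. The set $\tilde K=K_y-g$ is defined by the inequalities (4), with $h(y')-h(y)$ replaced by $h(y')-h(y)-\langle g,y'-y\rangle\ge0$. It contains a neighborhood of zero, so $\pi_y(0)>0$. It also satisfies

$$
(1-t)\tilde K_0\subseteq\tilde K_\pm\subseteq(1+t)\tilde K_0 .
$$

Thus $\Omega_y(\theta(1+tv))$ lies between the images of $\Omega_y(\theta)$ under the two maps

$$
c\mapsto c+t\,\Theta vy\pm t\,(c-\Theta y-g),
$$

whose Jacobians are $(1\pm t)^p$. The same holds with $-v$ in place of $v$. Changing variables and expanding $f_0$ gives

$$
|\pi_y(\pm t)-\pi_y(0)|\le t\,\mathbb E[W\mathbf 1_{\{y_\theta=y\}}]+o(t),\qquad W=\big|p-\|Z\|_2^2\big|+\frac{3\Delta}{s}\|Z\|_1 .
$$

Here $\mathbb EW^2\le9\Lambda^2$. By Cauchy–Schwarz, the right side of (7) is at most

$$
t^2\,\frac{\mathbb E[W\mathbf 1_{\{y_\theta=y\}}]^2}{\pi_y(0)}+o(t^2)\le t^2\,\mathbb E[W^2\mathbf 1_{\{y_\theta=y\}}]+o(t^2).
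$$

The left sides of (7) sum to zero over $y$. The first term of (6) therefore has norm at most $18\Lambda^2t^2+o(t^2)$.

By Lemma 2, replacing $1\pm tv$ with $e^{\pm tv}$ costs at most $2\Lambda t^2+o(t^2)$. The total is at most $40\Lambda^2t^2+o(t^2)$ at every base point. Apply Schwarz's theorem to $t\mapsto\int G\,dP_{\theta e^{tv}}$ for each $|G|\le1$ to conclude. ∎

**Lemma 4.** *In $\mathcal M_\infty$, fix $\theta$ and let $\rho=1/(10L)$. There are random variables $m_\zeta$, holomorphic in $\|\zeta\|_\infty<\rho$, such that*

$$
\int G\,dP_{\theta(1+\zeta)}=\mathbb E[G(y_\theta)\,m_\zeta]
$$

*for real $\zeta$ and bounded $G$. Moreover, $|m_\zeta|\le\bar m(Z)$, where $\bar m$ does not depend on the history and $\mathbb E\bar m\le e^{1/(2T)}$.*

*Proof.* Extend $h$ by $+\infty$ outside $Y$. The optimality condition is $c\in\Theta y+\partial h(y)$. Monotonicity of $\partial h$ gives

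$$
\|y_\theta(c)-y_\theta(c')\|_\Theta\le\|c-c'\|_{\Theta^{-1}} .
$$

Thus $\Gamma=\Theta^{1/2}\nabla y_\theta\,\Theta^{1/2}$ has operator norm at most one almost everywhere.

Let $\theta'=\theta(1+\zeta)$ with $\zeta$ real, and put $\Phi(c)=c+(\Theta'-\Theta)y_\theta(c)$. The optimality condition gives $y_{\theta'}\circ\Phi=y_\theta$. Exchanging $\theta$ and $\theta'$ gives the inverse of $\Phi$, so $\Phi$ is bi-Lipschitz. The change of variables $\Phi$ yields the claimed identity with $y=y_\theta(s\Theta Z)$ and

$$
m_\zeta=\det(I+\mathrm{diag}(\zeta)\Gamma)\prod_j\frac{\exp(-Z_je_j-e_j^2/2)}{1+\zeta_j},\qquad e_j=\frac{\zeta_j(y_j/s-Z_j)}{1+\zeta_j}.
$$

This expression is holomorphic in $\zeta$. Put $b=\rho(1+\Delta/s)=1/(10Tp)$. Then $|e_j|\le\frac{10}9b\max(1,|Z_j|)$, so

$$
|m_\zeta|\le\bar m:=\Big(\frac{1+\rho}{1-\rho}\Big)^p\exp\big(1.2\,b\,(p+\|Z\|_2^2)\big).
$$

Since $\rho\le b\le1/10$,

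$$
\mathbb E\bar m=\Big[\tfrac{1+\rho}{1-\rho}\,e^{1.2b}\,(1-2.4b)^{-1/2}\Big]^p\le e^{5bp}=e^{1/(2T)}.\qquad∎
$$

**Proof of Theorem 1.** The transition from $H_k$ to $H_{k+1}$ draws a plan and then applies a transition that does not depend on $\theta$. It therefore satisfies the bounds of Lemmas 2 and 3, uniformly in $H_k$.

(i) Change the weights from $\theta$ to $\theta e^v$ one step at a time. After $k$ steps, the laws of the history differ by at most $2k\Lambda\|v\|_\infty$. Since $|F-\frac12|\le\frac12$, the Lipschitz bound follows.

For sharpness, take $\bar r=0$, $Y=\{0,\pm\Delta\}^p$ and $h(y)=\frac12\Delta^2\,\#\{j:y_j=0\}$. Let the score be one if some coordinate of some plan is zero, and zero otherwise. When all weights equal $\theta$, we have $y_j=0$ exactly when $|Z_j|<\frac{\Delta}{2s}(1-1/\theta)$. The right derivative of $q$ at $\theta=1$ is therefore $Tp\Delta/(\sqrt{2\pi}\,s)\ge L/6$.

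(ii) Let $\mu_\pm,\mu_0$ be the laws of the history after $k$ steps under $\theta e^{\pm v}$ and $\theta$. Let $Q_\pm,Q_0$ be the next transitions. The second difference after $k+1$ steps equals

$$
(\mu_++\mu_--2\mu_0)Q_0+\mu_0(Q_++Q_--2Q_0)+\sum_\pm(\mu_\pm-\mu_0)(Q_\pm-Q_0).
$$

Its norm thus grows by at most $(40+8k)\Lambda^2\|v\|_\infty^2$ in this step, and ends at most $40L^2\|v\|_\infty^2$. Hence

$$
|q(z+v)+q(z-v)-2q(z)|\le20L^2\|v\|_\infty^2 .
$$

So $q$ is both semiconvex and semiconcave, which implies that it has a Lipschitz gradient. Restricting to a segment gives the stated remainder.

(iii) Applying Lemma 4 conditionally at each step gives, for real $\zeta$,

$$
q(\theta(1+\zeta))=\mathbb E_\theta\Big[F\prod_{k=1}^Tm_{k,\zeta}\Big].
$$

The product is dominated by $\prod_k\bar m(Z_k)$, whose mean is at most $e^{1/2}<2$. The right side is therefore holomorphic and bounded by $2$. Since $e^{1/(11L)}-1\le\rho$, this extends $q(z)$ to a polydisc of radius $1/(11L)$ about every real point. Overlapping polydiscs share a real open set, so the extensions agree. ∎

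### B. Proof of Theorem 2

**Approximation.** On each cell, the Taylor polynomial of degree $J$ at the center has the form $a^\top\psi$, with

$$
\|a\|_2\le2,\qquad |q-a^\top\psi|\le\eta .
$$

For $\alpha=1,2$, this follows from Theorem 1(i) and (ii), using $\varsigma\|\nabla q\|_1\le1$ when $\alpha=2$. For $\alpha=\infty$, $q$ is bounded by $2$ on the polydisc of radius $2\varsigma$. Parseval's identity gives $\|a\|_2\le2$. Cauchy's estimate along complex lines bounds the remainder by $\sum_{j>J}2^{1-j}\le\eta$.

**Termination.** Each batch multiplies $\det V$ by $1+\sigma^2\ge2$. Since $\|\psi\|_2^2\le m$, after $n$ batches in a cell we have $\det V\le(\eta^2/4+n)^m$. Hence $n\le\bar n$, and there are at most $M\bar nn_0$ laps.

With constants depending only on $d$, we have $\bar n\le C\log^{d+1}(2/\eta)$. It follows that $\eta\ge\epsilon/(C\log^{(d+1)/2}(2/\epsilon))$. Together with $M\le C(1+RL)^d\eta^{-d/\alpha}$, this gives the stated budget.

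**Safety.** By Hoeffding's inequality and a union bound, all batch averages are within $\eta$ of their means with probability at least $1-\delta$. On this event, $\hat q_i=a^\top\psi(z_i)+e_i$ with $|e_i|\le2\eta$. The estimate $\hat a=V^{-1}\sum_i\psi(z_i)\hat q_i$ then satisfies

$$
\|\hat a-a\|_V\le\|e\|_2+\tfrac\eta2\|a\|_2\le\eta(1+2\sqrt{\bar n}).
$$

Consequently,

$$
l\le q\le l+2\eta+2\eta(1+2\sqrt{\bar n})\,\sigma.\tag{8}
$$

Every point of $S$ is therefore safe at every iteration.

**Optimality.** At termination, $\sigma_{\mathcal C}<1$ on $S\cap\mathcal C$. By (8) and the choice of $\eta$, $l_{\mathcal C}>q-\epsilon$ there.

Suppose $z\in S$ and $q(z)\ge\tau+\epsilon$. Then $l_{\mathcal C}(z)>\tau$ for every cell containing $z$, so $S$ contains a neighborhood of $z$ in $D$. Since $S$ is also closed, it contains every component of $\{q\ge\tau+\epsilon\}$ that it meets. Hence $\mathcal R_\epsilon\subseteq S$. For each $z\in\mathcal R_\epsilon\cap\mathcal C$, Step 3 gives $q(\hat z)\ge l_{\mathcal C}(z)>q(z)-\epsilon$. ∎

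### C. Auxiliary lemmas for the proof of Theorem 3

Here $T=1$, $\bar r=0$, $s\le1$ and $\theta\in[1,2]^d$. We write $y=(y^{(1)},y^{(2)})\in\mathbb R^d\times\mathbb R^d$, with weight $\theta_i$ on the $i$th coordinate of both halves. Constants depend only on $d$.

For $\alpha=1,2$, the initial state contains $\omega\in[1,2]^d$ and $a\in[0,4d+1]$. Put $t=\omega^\top\theta-a$.

**The controller for $\alpha=1$.** Let $v=(\sqrt{2\omega},0)$ and $Y=\{0,\pm v\}$, with $h(0)=a$ and $h(\pm v)=0$. Put $X=\langle\Theta Z,v\rangle$. By (3), the plan is $0$ with probability

$$
A_1=\Pr(|X|<t/s).
$$

**The controller for $\alpha=2$.** Let $v=(\sqrt{2\omega+\mathbf 1},0)$, $v'=(0,\mathbf 1)$ and $h(y)=a\|y^{(2)}\|_2^2/d$. A further state bit $\iota$ selects $Y=\{\pm v,v'\}$ if $\iota=0$, and $Y=\{\pm v,\pm v'\}$ if $\iota=1$. The function $h$ is convex, and $\|\nabla h\|_\infty\le10$ on both sets.

The variables $X=\langle\Theta Z,v\rangle$ and $X'=\langle\Theta Z,v'\rangle$ are independent. For $\iota=0$, the plan is $v'$ when $|X|-X'<t/s$. For $\iota=1$, we need $X'>0$ as well. The difference between these two probabilities is

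$$
A_2=\tfrac12\Pr(|X|+|X'|<t/s).
$$

**Lemma 5.** *Let $\alpha\in\{1,2\}$, and let $\nu$ be a signed measure on the pairs $(\omega,a)$ with $\|\nu\|\le1$. Some plant with scores in $\{0,1\}$ has $q=\frac12+\frac14\int A_\alpha\,d\nu$.*

*Proof.* With probability $1-\|\nu\|$, the plant returns a fair coin. Otherwise it draws $(\omega,a)$ from $|\nu|/\|\nu\|$ and records the sign $\varepsilon$ of $\nu$ there. For $\alpha=1$, the score is Bernoulli with mean $\frac12+\frac14\varepsilon\mathbf 1_{\{y=0\}}$. For $\alpha=2$, the bit $\iota$ is fair and the mean is $\frac12+\frac12\varepsilon(-1)^\iota\mathbf 1_{\{y=v'\}}$. ∎

Each $A_\alpha$ has a singularity of order $\alpha$ along the hyperplane $t=0$. We now superpose such singularities so that they concentrate near one point.

**Lemma 6.** *There are $\beta_0,c_1,C_1>0$ with the following property. Let $\alpha\in\{1,2,\infty\}$, $0<\beta\le\beta_0$ and $\lambda=\beta^{-1/\alpha}/s$. For one fixed controller in $\mathcal M_\alpha$ and every $\vartheta\in[1,2]^d$, some plant with scores in $\{0,1\}$ has $q_\vartheta=\frac12+\frac14g_\vartheta$, where $|g_\vartheta|\le1$ and*

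$$
g_\vartheta(\vartheta)\ge c_1\beta,\qquad|g_\vartheta(\theta)|\le C_1\beta\,(1+\lambda\|\theta-\vartheta\|_\infty)^{-d}.\tag{9}
$$

*Proof.* First let $\alpha\in\{1,2\}$, and let $\varphi,\tilde\varphi$ be the densities of $X,X'$. Regard $A_\alpha$ as a function of $(u,\omega,\theta)$ with $u=t/s$. Its $\alpha$th weak derivative $b_\alpha$ in $u$ vanishes for $u<0$. For $u>0$,

$$
b_1=2\varphi(u),\qquad b_2=2\varphi(0)\tilde\varphi(u)+2\int_0^u\varphi'(u-x)\tilde\varphi(x)\,dx .
$$

The variances are smooth in $\omega$ and stay in a compact subset of $(0,\infty)$. Thus $b_\alpha$ and its $\omega$-derivatives up to order $d$ are uniformly bounded. As $u\downarrow0$, $b_\alpha$ converges uniformly to a limit bounded below by a positive constant.

Choose a smooth probability density $\chi$ with compact support in $(1,2)^d$. Choose $\phi\in C_c^\infty(-1,1)$ with $\|\phi^{(\alpha+d)}\|_1\le1$ and $\phi^{(d-1)}(0)>0$. Apply Lemma 5 to

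$$
\nu(d\omega,da)=\chi(\omega)\,\lambda\,\phi^{(\alpha+d)}\big(\lambda(a-\omega^\top\vartheta)\big)\,da\,d\omega .
$$

Since $\lambda\ge1$, this measure is supported on admissible pairs. Let $g_\vartheta=\int A_\alpha\,d\nu$. Substituting $t$ for $a$ and integrating by parts $\alpha$ times gives

$$
g_\vartheta(\theta)=\beta\iint\chi(\omega)\,\lambda\,\phi^{(d)}\big(\lambda(\omega^\top(\theta-\vartheta)-t)\big)\,b_\alpha(t/s,\omega,\theta)\,dt\,d\omega .
$$

In particular, $|g_\vartheta|\le C\beta$. Now take $i$ with $|\theta_i-\vartheta_i|=\|\theta-\vartheta\|_\infty$, and integrate by parts $d$ times in $\omega_i$. This gains a factor $(\lambda\|\theta-\vartheta\|_\infty)^{-d}$ and proves the upper bound in (9).

At $\theta=\vartheta$,

$$
g_\vartheta(\vartheta)=\beta\int\chi(\omega)\int_0^1\phi^{(d)}(-x)\,b_\alpha(\beta^{1/\alpha}x,\omega,\vartheta)\,dx\,d\omega .
$$

As $\beta\to0$, the double integral converges uniformly in $\vartheta$ to $\phi^{(d-1)}(0)\int\chi(\omega)\,b_\alpha(0^+,\omega,\vartheta)\,d\omega$. This proves the lower bound.

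For $\alpha=\infty$, take $Y=[-10,10]^{2d}$ and $h(y)=-\sum_iy_i^{(1)}$. Then $y_i^{(1)}$ equals $1/\theta_i+sZ_i$, clipped to $[-10,10]$. Let the score be Bernoulli with mean $\frac12+\frac\beta4\mathbf 1\{\|y^{(1)}-1/\vartheta\|_\infty<s\}$. Then

$$
g_\vartheta(\theta)=\beta\prod_i\Pr\big(|Z_i+(1/\theta_i-1/\vartheta_i)/s|<1\big).
$$

Since $|1/\theta_i-1/\vartheta_i|\ge|\theta_i-\vartheta_i|/4$, Gaussian tails give (9). ∎

**Proof of Theorem 3.** Take $\beta=8\epsilon/c_1$. Since $q_\vartheta\ge1/4$ and $\tau=0$, the reachable set is the whole box. By (9), an $\epsilon$-optimal point has $g_\vartheta\ge c_1\beta/2$. It therefore lies at distance less than $K/(2\lambda)$ from $\vartheta$, for a constant $K\ge1$.

Let $G$ be a grid of spacing $K/\lambda$ in $[1,2]^d$, with $|G|\ge(\lambda/K)^d$. For small $c_0$, we have $|G|\ge4$. The sets of $\epsilon$-optimal points for different $\vartheta\in G$ are disjoint. Also, (9) gives $\sum_{\vartheta\in G}g_\vartheta(\theta)^2\le C\beta^2$ for every $\theta$.

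Let $\mathbb P_\vartheta$ be the law of the tuning run under $q_\vartheta$, and let $\mathbb P_0$ be its law when all scores are fair coins. One lap at $\theta$ contributes at most $g_\vartheta(\theta)^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\vartheta)$. The chain rule gives

$$
\sum_{\vartheta\in G}\mathrm{KL}(\mathbb P_0\|\mathbb P_\vartheta)\le CN\beta^2 .
$$

Average the success probabilities over $G$ and apply the inequalities of Pinsker and Jensen:

$$
\frac12\le\frac1{|G|}+\sqrt{\frac{CN\beta^2}{2|G|}} .
$$

Thus $N\ge|G|/(8C\beta^2)$, which is at least a constant times $s^{-d}\epsilon^{-2-d/\alpha}$. Since $L\le22d/s$, the theorem follows. ∎

### D. Proof of Theorem 4

(i) The substitution $u_i=\tanh(11\pi Lz_i/4)$ maps the domain in Theorem 1(iii) conformally onto the unit polydisc. There $q=\sum_na_nu^n$ with real coefficients, and Parseval's identity gives $\sum_na_n^2\le4$. Since $\kappa=\sum_nu^n(u')^n$, the norm bound follows.

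(ii) We first realize arbitrary Lipschitz profiles along a direction, and then apply a trace bound.

**The controller.** The initial state contains $\omega\in[1,2]^d$ and integers $n_1\ge1$, $n_2\ge2$. For $1\le j\le n_1$, let $G_j=[-1,1]\cap n_2^{-j}\mathbb Z$, and let $G_0=\{\pm1\}$. Let $I_j$ be the piecewise affine interpolant of $x^2/2$ on $G_j$. With $w=4d/n_1$, set

$$
Y=\{x\sqrt\omega:x\in G_{n_1}\},\qquad h(x\sqrt\omega)=w\sum_j\big(I_j(x)-x^2/2\big).
$$

Put $t=\omega^\top\theta$ and $X=\langle\Theta Z,\sqrt\omega\rangle$, and let $\varphi$ be the density of $X$. Let $m_j$ be the length of $[(j-1)w,jw]\cap[0,t]$, so that $\sum_jm_j=t$. The objective in (3) equals

$$
\sum_jm_jI_j(x)-Xx+\sum_j(w-m_j)\big(I_j(x)-x^2/2\big).
$$

Suppose $t\in((i-1)w,iw]$. The first sum is convex, with breakpoints in $G_i$. The last sum is nonnegative and vanishes on $G_i$. Hence, almost surely, an interior point $x$ is chosen exactly when $X$ lies in the subdifferential of the first sum at $x$. This is an interval of length $\sum_{j:x\in G_j}m_jn_2^{-j}$, lying within $t/n_2$ of $tx$.

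**Limits of performance functions.** Let the plant assign the score $F_j\in[0,1]$ on $G_j\setminus G_{j-1}$, and the score $0$ on $G_0$. As $n_2\to\infty$, Riemann sums give

$$
q(\theta)\to b(\omega,\theta)\sum_jF_jm_j,\qquad b(\omega,\theta)=\int_{-1}^1\varphi(tx)\,dx\ge b_0>0 .
$$

Now let $n_1\to\infty$. For every continuous $f:[0,4d]\to[0,1]$, the function $b(\omega,\theta)\int_0^{t}f$ is an iterated pointwise limit of performance functions.

**The trace bound.** Suppose $\|q\|_\kappa\le B$ for all plants, and rescale so that $\kappa(\theta,\theta)\le1$. Closed RKHS balls are closed under pointwise limits. Take $f(u)=\frac12(1\pm\cos\lambda u)$ and subtract the two limits. This shows that $b(\omega,\theta)\sin(\lambda\omega^\top\theta)/\lambda$ has norm at most $2B$.

Let $n$ be a vector of positive integers with $\max_in_i\le2n_{\min}$, where $n_{\min}=\min_in_i$. Call the function above $g_n$ when $\omega=n/n_{\min}$ and $\lambda=2\pi n_{\min}$. The functions $e_n=\sqrt2\sin(2\pi n^\top\theta)$ are orthonormal in $L^2([1,2]^d)$, and

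$$
\langle g_n,e_n\rangle_{L^2}\ge\frac{b_0}{2\sqrt2\,\pi\,n_{\min}} .
$$

Let $(f_j)$ be an RKHS-orthonormal basis of the closed span of the $g_n$. The $f_j$ are continuous, and $\sum_jf_j(\theta)^2\le1$. By the inequalities of Cauchy–Schwarz and Bessel,

$$
\sum_n\langle g_n,e_n\rangle_{L^2}^2\le4B^2\sum_n\sum_j\langle f_j,e_n\rangle_{L^2}^2\le4B^2\sum_j\|f_j\|_{L^2}^2\le4B^2 .
$$

At least $j^{d-1}$ admissible vectors have $n_{\min}=j$. The left side is therefore at least a constant times $\sum_jj^{d-3}$, which diverges for $d\ge2$. This is a contradiction. ∎

### E. Proof of Proposition 5

(i) We use a preliminary exploration phase near the seed, as in [23]. By Theorem 1(i), the set of points of $D$ within distance $\gamma/L$ of the given point is safe. Choose a dense sequence $z_1,z_2,\dots$ in this set. Let $\mathcal F$ be the family of functions that are holomorphic and bounded by $2$ on the domain in Theorem 1(iii), and real on $\mathbb R^d$.

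There is an $n$ such that any two members of $\mathcal F$ that agree within $2/n$ at $z_1,\dots,z_n$ agree within $\gamma/2$ on $D$. Otherwise, Montel's theorem would produce a nonzero holomorphic function vanishing on a real open set.

Estimate $q(z_1),\dots,q(z_n)$ to accuracy $1/n$, with failure probability $\delta$. This takes a number of laps independent of $\epsilon$. Choose $\hat q\in\mathcal F$ within $1/n$ of the estimates. The set $\{z\in D:\hat q(z)\ge\tau+\gamma/2\}$ is then safe and contains every global maximizer. Apply Theorem 2 with this set as $S_0$.

(ii) Use the controller for $\alpha=2$ with $d=s=\omega=1$. Write $A^a(\theta)$ for $A_2$. It equals $\frac12\Pr(\sqrt3\,|Z_1|+|Z_2|<1-a/\theta)$, so it vanishes for $\theta\le a$ and is strictly increasing afterwards. For small $\beta>0$, Lemma 5 realizes

$$
q_0=\tfrac12-\beta A^1,\qquad q_1=q_0+\tfrac18A^{3/2},
$$

and $q_1(2)>\frac12$. Take the seed $\theta=1$ and $\tau=q_0(5/4)<\frac12$.

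Every weight above $3/2$ is unsafe for $q_0$, and the two plants have identical score distributions on $[1,3/2]$. A tuner that is safe on $q_0$ with probability $1-\delta$ therefore stays in $[1,3/2]$ under $q_1$ with probability at least $1-\delta$. Its returned weight then has $q_1\le\frac12<q_1(2)$. ∎
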